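\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\hs}{\hat\sigma}

\title{Private Synthetic Graphs at the Optimal Fused Gromov-Wasserstein Rate without a Lipschitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many networks are built by joining confidential records according to a connection function. For $n$ records in $[0,1]^d$ and a Lipschitz connection function, Wirth, Aminian and Reinert gave an $\epsilon$-differentially private graph generator with fused Gromov-Wasserstein error $O((\epsilon n)^{-1/(d+1)})$. We obtain the rate $(\epsilon n)^{-1/d}$ for every $d\ge2$, and show that it is minimax optimal, under a weaker hypothesis that does not require continuity. The hypothesis covers hard geometric graphs and, with one constant, all monotone functions of Euclidean distance. For hard geometric graphs, every mechanism based on a fixed partition has constant worst-case error, including the Wasserstein-optimal mechanism of He, Vershynin and Zhu. Our mechanism instead describes the data relative to reference points that are never released. For $d=1$ we obtain the optimal rate up to logarithms. The results are information-theoretic, and we make no claim of computational efficiency.
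\end{abstract}

\tableofcontents

\section{Introduction}

Networks are often derived from individual records. Each record has an attribute, such as a location, and two records are joined with a probability $\kappa$ that depends on their attributes. If the records are confidential, one would like to publish a synthetic network that resembles the derived one and is differentially private \cite{DMNS}.

Wirth, Aminian and Reinert \cite{WAR} formalised this task, measuring resemblance by the fused Gromov-Wasserstein (FGW) distance \cite{Vayer}. For $n$ records in $[0,1]^d$ and Lipschitz $\kappa$, their main result (Theorem 4.1, with the parameters of their Section 4.3) bounds the expected error by $O((\epsilon n)^{-1/(d+1)})$.

The best guarantee we know of comes from the theory of private measures. For $d\ge2$, the private measure mechanism (PMM) of He, Vershynin and Zhu \cite{HVZ} has 1-Wasserstein error $O((\epsilon n)^{-1/d})$, which is optimal \cite{BSV}. Recent refinements adapt to low-dimensional data \cite{He,ZAYA}. If $\kappa$ is $L$-Lipschitz, a routine coupling turns the PMM bound into an FGW error of $O((1+L)(\epsilon n)^{-1/d})$, and we regard this as known.

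That bound deteriorates as $\kappa$ becomes steep. It says nothing about the Gilbert graph \cite{Gilbert}, in which points are joined when their distance is at most a given radius. Indeed, on this model both PMM and the generator of \cite{WAR} have worst-case error bounded away from zero (Proposition~\ref{prop:hist}). Nor can one ask synthetic data to preserve the number of records in every ball, because on a continuous domain even threshold counts cannot be released privately \cite{BNSV}.

We go beyond these results in three ways. First, we prove the rate $(\epsilon n)^{-1/d}$, $d\ge2$, for connection functions that may jump across algebraic surfaces (Theorem~\ref{thm:main}). Nothing is assumed about the data, so a constant fraction of all pairs may lie on or arbitrarily near a jump. The result also improves on the PMM bound for smooth monotone functions of distance, where it removes the factor $L$.

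Second, we prove matching lower bounds for all private graph generators (Theorem~\ref{thm:lower}). For large Gilbert graphs they hold even if the FGW distance ignores the attributes.

Third, we introduce a mechanism that uses a data-dependent partition without releasing it. Each choice of reference points defines a partition, and hence a private distribution of noisy counts. We sample from the normalised pointwise maximum of all these distributions. The output is still private, and it determines the graph approximately up to relabelling, which is all that the FGW distance needs.

Section~\ref{sec:prem} contains the definitions and the synthetic data mechanism, Section~\ref{sec:gen} the graph generator, and Section~\ref{sec:main} the utility bounds. Section~\ref{sec:con} lists what remains open. Further related work and the full proofs are in the appendices.

\section{Preliminaries}\label{sec:prem}

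Throughout, $\Omega=[0,1]^d$ carries the maximum norm $|\cdot|$, and $q\ge1$ is a bound on polynomial degrees. We assume $0<\epsilon\le1$ and $N:=\epsilon n\ge2$. The letter $K$ denotes constants that depend only on $d$ and $q$ and may change between occurrences. We put
\[
\psi_d(N)=N^{-1/d}\quad(d\ge2),\qquad \psi_1(N)=N^{-1}\log^4N .
\]

\subsection{Differential privacy}

A mechanism $\cM$ on $\Omega^n$ is \emph{$\epsilon$-differentially private} ($\epsilon$-DP) if $\mathbb P(\cM(X)\in S)\le e^\epsilon\,\mathbb P(\cM(X')\in S)$ for all events $S$ whenever $X$ and $X'$ differ in one record.

We use composition, post-processing and the exponential mechanism \cite{MT}. Suppose that each element of a finite set $\mathcal L$ has a score, which one record can change by at most $\gamma$. Sampling an element with probability proportional to $\exp(-\epsilon\cdot\text{score}/2\gamma)$ is $\epsilon$-DP. The sampled score exceeds the minimum by at most $(2\gamma/\epsilon)\log|\mathcal L|$ in expectation, and by at most $(2\gamma/\epsilon)(\log|\mathcal L|+u)$ with probability at least $1-e^{-u}$.

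\subsection{Fused Gromov-Wasserstein distance}

Fix $\alpha\in[0,1]$ and $C>0$. Let $G,G'$ be nonempty graphs with attributes $x_i,y_j\in\Omega$ and adjacency matrices $A,A'$. As in the proofs of \cite{WAR}, we take both FGW exponents equal to one and charge $C$ for a disagreeing edge:
\[
d_{FGW}(G,G')=\min_\pi\Big[(1-\alpha)\sum_{i,j}|x_i-y_j|\pi_{ij}+\alpha C\sum_{i,j,k,l}|A_{ik}-A'_{jl}|\pi_{ij}\pi_{kl}\Big].
\]
Here $\pi$ ranges over couplings of the uniform distributions on the two vertex sets. The distance is at most $C_\alpha:=1-\alpha+\alpha C$, and we place the graph with no vertices at distance $C_\alpha$ from all others. For distributions of graphs, let $d_\cF(P,P')=\sup_{f\in\cF}|\int f\,dP-\int f\,dP'|$, where $\cF$ consists of the functions that are 1-Lipschitz for $d_{FGW}$. Under every coupling, $d_\cF\le\E\,d_{FGW}$.

\subsection{A matching distance between data sets}

Let $\Lambda$ be a Borel probability measure on the real polynomials of degree at most $q$ on $\Omega^2$. For $e,e'\in\Omega^2$, set
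\[
\lambda(e,e')=\Lambda\{p:\text{exactly one of $p(e),p(e')$ is positive}\}.
\]
For $X,Y\in\Omega^n$, define
\begin{equation}\label{eq:Delta}
\Delta_\Lambda(X,Y)=\min_\phi\Big[\frac1n\sum_i|x_i-y_{\phi(i)}|+\frac1{n^2}\sum_{i,k}\lambda\big((x_i,x_k),(y_{\phi(i)},y_{\phi(k)})\big)\Big],
\end{equation}
where $\phi$ ranges over permutations of $[n]$. This is a pseudometric bounded by $2$. It is at most $3d_H(X,Y)/n$, where $d_H$ is the Hamming distance.

\subsection{A private synthetic data algorithm}\label{ssec:alg}

Our upper bounds rest on the following result.

\begin{theorem}\label{thm:data}
For every $\Lambda$ there is an $\epsilon$-DP mechanism $X\mapsto Y\in\Omega^n$ such that $\E\,\Delta_\Lambda(X,Y)\le K\psi_d(N)$ for all $X\in\Omega^n$.
\end{theorem}

We may assume that $N$ exceeds a large constant depending on $d$ and $q$, since otherwise a fixed output suffices. We also replace $\Lambda$ by a finite list. As shown in Appendix~\ref{app:tools}, there are polynomials $p_1,\dots,p_s$ of degree at most $q$, with $s\le4N^2$, such that the list is invariant under exchanging the two arguments and
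\begin{equation}\label{eq:finite}
\lambda(e,e')\le4\|\sigma(e)-\sigma(e')\|+K/N\qquad\text{for all }e,e'.
\end{equation}
Here $\sigma=(\sigma_l)_{l\le s}$ with $\sigma_l=\1\{p_l>0\}$, and $\|\xi\|=\frac1s\sum_l|\xi_l|$. Write $\Delta$ for the distance \eqref{eq:Delta} given by the uniform distribution on the list. Since $\Delta_\Lambda\le4\Delta+K/N$, it is enough to control $\Delta$.

We describe the mechanism for $d\ge2$; the case $d=1$ is in Appendix~\ref{app:one}. The parameters are
\begin{gather*}
\eta=N^{-1/d},\qquad r=\lceil\eta^{-1}\log^2N\rceil,\qquad H=r\log^2N,\qquad J=\lceil\log_2(1/\eta)\rceil,\\
j_0=\lceil6\log_2\log N\rceil<J,\qquad\delta=2^{-j_0},\qquad\epsilon_j=\frac{\epsilon}{32(J-j+1)^2}\quad(j_0<j\le J).
\end{gather*}
Note that $\sum_j\epsilon_j\le\epsilon/16$. Let $\cH$ be the class of functions $\1\{f>0\}$, where $f$ is a polynomial of degree at most $q$ on $\Omega$. Such a polynomial has $D=\binom{d+q}{q}$ coefficients.

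\paragraph{Frames, codes and types.}
A \emph{frame} is a tuple of reference points $F=(z_1,\dots,z_r,w_1,\dots,w_r)\in\Omega^{2r}$. An index $t\in([r]\times\{0,1\})^D$ lists $D$ constraints on a polynomial $f$: the pair $(i,1)$ means $f(z_i)\ge1$, and $(i,0)$ means $f(z_i)\le0$. Let $f_t$ be the solution of degree at most $q$ whose coefficient vector has least Euclidean norm, with $f_t=0$ if there is no solution. Put $g_t=\1\{f_t>0\}$. By Lemma~\ref{lem:compress}, every member of $\cH$ agrees with some $g_t$ on $z_1,\dots,z_r$.

The \emph{code} $c_F(x)$ of $x\in\Omega$ is the string of the following bits:
\begin{itemize}
\item the \emph{position bits} $\1\{x^{(k)}>i/r\}$, for $k\le d$ and $0\le i<r$;
\item the bits $\sigma_l(x,z_i)$, for $l\le s$ and $i\le r$;
\item the bits $g_t(x)$, for all indices $t$.
\end{itemize}
The \emph{type} $\theta(F)$ consists of the set $Q=c_F(\Omega)$ and the list of codes of the $2r$ frame points. We denote these codes again by $z_i$ and $w_i$.

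For codes $u=c_F(x)$ and $v=c_F(y)$, define a prediction $\hs(u,v)\in\{0,1\}^s$ of $\sigma(x,y)$ by
\[
\hs_l(u,v)=g_t(y),\quad\text{where $t$ is the first index with $g_t(z_i)=\sigma_l(x,z_i)$ for all $i$.}
\]
Every bit used here can be read from $u$, $v$ and the codes of the $z_i$. Hence the function $\hs$ on $Q\times Q$ depends only on the type.

\paragraph{Partitions.}
For $u,v\in Q$, let $\rho_0(u,v)$ be $1/r$ times the number of differing position bits, and set
\[
\rho_1(u,v)=\frac1r\sum_i\|\hs(u,z_i)-\hs(v,z_i)\|,\qquad
\rho_2(u,v)=\frac1r\sum_i\|\hs(w_i,u)-\hs(w_i,v)\|.
\]
For each type, fix a maximal set $B\subset Q$ with pairwise $\rho_1$-distances greater than $\delta$, and set
\[
\rho_3(u,v)=\frac1{|B|}\sum_{\bar u\in B}\|\hs(\bar u,u)-\hs(\bar u,v)\|,\qquad\rho=\rho_0+\rho_1+\rho_2+\rho_3\le d+3 .
\]
By Lemma~\ref{lem:part}, we can fix for each type nested partitions $\cP_{j_0},\dots,\cP_J$ of $Q$, where $\cP_j$ has at most $K2^{jd}$ cells, each of $\rho$-diameter at most $4\cdot2^{-j}$. Let $n_j(F,X)\in\mathbb Z^{\cP_j}$ count the codes $c_F(x_i)$ in the cells of $\cP_j$.

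\paragraph{Fit.}
A set $I\subset[n]$ \emph{fits} $(F,X)$ if, for all $x\in\Omega$ and $u,v\in Q$,
\begin{align}
\frac1n\sum_{k\in I}\|\sigma(x,x_k)-\hs(u,c_F(x_k))\|&\le2\rho_1(c_F(x),u)+\eta,\label{eq:fit1}\\
\frac1n\sum_{i\in I}\|\hs(c_F(x_i),u)-\hs(c_F(x_i),v)\|&\le2\rho_2(u,v)+\eta.\label{eq:fit2}
\end{align}
The number of \emph{outliers} is $o(F,X)=\min\{n-|I|:I\text{ fits }(F,X)\}$.

\paragraph{Messages.}
A \emph{message} $m=(\theta,(\nu_j)_{j_0<j\le J})$ consists of a type and vectors $\nu_j\in\mathbb Z^{\cP_j}$. For a frame $F$ of type $\theta$, define
\begin{align*}
\ell_{F,X}(m)&=\prod_{j>j_0}\tanh(\epsilon_j/2)^{|\cP_j|}\exp\big(-\epsilon_j\|\nu_j-n_j(F,X)\|_1\big),\\
\Gamma_{F,X}(m)&=\max_{j>j_0}\Big(\frac{\epsilon_j}2\|\nu_j-n_j(F,X)\|_1-|\cP_j|\Big)_+ .
\end{align*}
For frames of other types, set both to zero. Thus $\ell_{F,X}$ is the probability mass function of the counts after adding discrete Laplace noise, and $\Gamma$ measures unusually large noise. A pair $(F,X)$ is a \emph{witness} for $m$ if
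\[
\theta(F)=\theta\qquad\text{and}\qquad \epsilon\,o(F,X)/8+\Gamma_{F,X}(m)\le H.
\]
Its \emph{signature} is the vector $\lfloor\epsilon\,n_{j_0}(F,X)\rfloor$, rounded coordinatewise.

\begin{algo}[Hidden frame mechanism]\label{alg:frame}
\textbf{Input:} $X\in\Omega^n$, $\epsilon$, and $p_1,\dots,p_s$.
\begin{description}
\item[Sample a message.] Draw $m$ with probability proportional to
\[
W_X(m)=\max_{F\in\Omega^{2r}}e^{-\epsilon\,o(F,X)/8}\,\ell_{F,X}(m).
\]
\item[List candidates.] For each signature attained by a witness $(F',Y)\in\Omega^{2r}\times\Omega^n$ for $m$, put one such $Y$ into a list $\mathcal L(m)$, by a rule that depends only on $m$. If there is no witness, list one fixed data set.
\item[Select.] Draw $Y\in\mathcal L(m)$ with probability proportional to $\exp(-N\Delta(X,Y)/12)$.
\end{description}
\textbf{Output:} $Y$.
\end{algo}

\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:data} for $d\ge2$.}
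Each function under the maximum changes by a factor of at most $e^{\epsilon/4}$ when one record changes, so the maximum does too. This gives privacy. A frame has only $2dr$ real parameters, so only $e^{Kr\log N}$ frames behave substantially differently on $X$. It follows that, with high probability, $X$ is part of a witness for $m$. Finally, two witnesses with the same signature are within distance $K\eta$ in $\Delta$, although their frames may differ. Appendix~\ref{app:data} gives the details.

\section{Private synthetic graph generation}\label{sec:gen}

\subsection{Graph model}

We use the model of \cite{WAR}. Let $\kappa:\Omega^2\to[0,1]$ be a public symmetric Borel function. For $X\in\Omega^n$ and $a>0$, a graph with law $P_X^a$ has $\mathrm{Poi}(a)$ vertices, whose attributes are independent uniform draws from the records of $X$. Given the attributes, distinct vertices with attributes $x,x'$ are joined independently with probability $\kappa(x,x')$.

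Our only hypothesis is that, for some $L,V\ge0$ and some $\Lambda$ as above,
\begin{equation}\label{eq:hyp}
|\kappa(x,x')-\kappa(y,y')|\le L\big(|x-y|+|x'-y'|\big)+V\lambda\big((x,x'),(y,y')\big)
\end{equation}
for all $x,x',y,y'\in\Omega$.

\begin{example}\label{ex}
\begin{enumerate}
\item[(a)] The Lipschitz hypothesis of \cite{WAR} is the case $V=0$.
\item[(b)] Suppose that $\kappa$ is $L$-Lipschitz on each set where the positivity pattern of $V$ given polynomials is constant. Then \eqref{eq:hyp} holds with $\Lambda$ uniform on these polynomials. This covers block models with semi-algebraic blocks. It also covers the \emph{Gilbert kernel} $\1\{\|x-y\|_2\le r_0\}$, with $L=0$, $V=1$ and $q=2$.
\item[(c)] Let $\kappa=\varphi\circ p$, where $p$ is a symmetric polynomial and $\varphi:\R\to[0,1]$ is monotone. Each set $\{\kappa>u\}$, or its complement, is empty or of the form $\{\pm(p-t_u)>0\}$. Since $|\kappa(e)-\kappa(e')|=\int_0^1|\1\{\kappa(e)>u\}-\1\{\kappa(e')>u\}|\,du$, condition \eqref{eq:hyp} holds with $L=0$ and $V=1$. This includes every monotone function of Euclidean distance, with $q=2$.
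\end{enumerate}
\end{example}

\subsection{The private synthetic graph generator}

Following \cite{WAR}, we generate the true and the synthetic graph jointly, with their coupling of the sizes and the edges.

\begin{algo}[Joint graph generation]\label{alg:graph}
\textbf{Input:} $X$, $\epsilon$, $\kappa$, $\Lambda$, and expected sizes $a,b>0$.
\begin{description}
\item[Synthetic data.] Obtain $Y$ from Theorem~\ref{thm:data}, and let $\phi$ attain the minimum in \eqref{eq:Delta}.
\item[Sizes.] Draw independent Poisson variables $Z_0,Z_1,Z_2$ with means $a\wedge b$, $(a-b)_+$ and $(b-a)_+$. Set $M=Z_0+Z_1$ and $M'=Z_0+Z_2$.
\item[Vertices.] Draw $I_1,I_2,\dots$ independently and uniformly from $[n]$. Vertex $j\le M$ of $G$ has attribute $x_{I_j}$. Vertex $j\le M'$ of $\widehat G$ has attribute $y_{\phi(I_j)}$.
\item[Edges.] Draw independent uniform variables $U_{jk}\in[0,1]$ for $j<k$. In each graph, join $j$ and $k$ if $U_{jk}$ is less than the value of $\kappa$ at their attributes.
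\end{description}
\textbf{Output:} the synthetic graph $\widehat G$, for release, and the true graph $G$, which stays confidential.
\end{algo}

\begin{proposition}\label{prop:law}
The graph $G$ has law $P_X^a$. Given $Y$, the graph $\widehat G$ has law $P_Y^b$. In particular, $X\mapsto\widehat G$ is $\epsilon$-DP.
\end{proposition}

\begin{proof}
Given $X$ and $Y$, both $(I_j)$ and $(\phi(I_j))$ are sequences of independent uniform indices. This gives the two laws. The conditional law of $\widehat G$ depends only on $Y$, so privacy follows by post-processing.
\end{proof}

\section{Theoretical guarantees on utility}\label{sec:main}

We first bound the error of Algorithm~\ref{alg:graph} and then show that its rate cannot be improved for $d\ge2$. The proofs are in Appendix~\ref{app:main}.

\subsection{Accuracy of Algorithm~\ref{alg:graph}}

\begin{theorem}\label{thm:main}
Let $\kappa$ satisfy \eqref{eq:hyp}. For all $X\in\Omega^n$ and $a,b>0$, the graphs of Algorithm~\ref{alg:graph} satisfy
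\[
d_\cF\big(P_X^a,\mathrm{Law}(\widehat G)\big)\le\E\,d_{FGW}(G,\widehat G)\le K\big(1-\alpha+\alpha C(2L+V)\big)\,\psi_d(\epsilon n)+2C_\alpha\frac{|a-b|}{a\vee b},
\]
where $K$ depends only on $d$ and $q$.
\end{theorem}

\noindent\textbf{Sketch of the proof.}
Match vertex $j$ of $G$ with vertex $j$ of $\widehat G$. By \eqref{eq:hyp}, the expected cost of the matched part is controlled by $\Delta_\Lambda(X,Y)$, and Theorem~\ref{thm:data} applies. The last term accounts for unmatched vertices, by the argument of \cite{WAR}, and vanishes when $a=b$.

\begin{remark}
Theorem~\ref{thm:data} also applies without sampling vertices. For any $n$ points in the unit square, it privately produces $n$ points whose Gilbert graph differs from the original one, after relabelling, in $O(n^{3/2}\epsilon^{-1/2})$ edges in expectation. The constant does not depend on the radius.
\end{remark}

\subsection{Lower bounds on the difference between the graph distributions}

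Define the minimax risk
\[
\mathfrak R=\inf_\cM\sup_{X\in\Omega^n}d_\cF\big(P_X^a,\mathrm{Law}(\cM(X))\big).
\]
The infimum is over all $\epsilon$-DP mechanisms that output a finite attributed graph, of any size and from any model. A lower bound on $\mathfrak R$ also bounds the worst-case expected FGW error of every joint generator.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For every $\kappa$, $d\ge1$ and $a\ge1$, we have $\mathfrak R\ge\frac16(1-\alpha)(60N)^{-1/d}$.
\item[(ii)] For $d\ge2$ there is $K=K(d)$ with the following property. If $\kappa$ is a Gilbert kernel with $0<r_0<1$, $N\ge K$ and $a\ge KN^{2/d}$, then $\mathfrak R\ge\alpha CN^{-1/d}/K$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Sketch of the proof.}
Place groups of about $1/\epsilon$ records at random locations. A private graph has few vertices very close to these locations. For (ii), we add records from which the locations can be recovered using adjacency alone.

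\medskip
Together, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the rate.

\begin{corollary}
Let $d\ge2$. For fixed $\alpha<1$, $C$ and $\kappa$ satisfying \eqref{eq:hyp}, we have $\mathfrak R\asymp(\epsilon n)^{-1/d}$, uniformly in $a\ge1$. In the setting of Theorem~\ref{thm:lower}(ii), we have $\mathfrak R\asymp C_\alpha(\epsilon n)^{-1/d}$ for all $\alpha\in[0,1]$, with constants depending only on $d$.
\end{corollary}

\subsection{Comparison of rates}

The generator of \cite{WAR} and PMM see the data only through the counts in a fixed finite partition. No analysis of such a mechanism can give Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:hist}
Let $\kappa$ be a Gilbert kernel with $0<r_0<1$, let $n$ be even, and let $a\ge1$. Suppose that the law of $\cM(X)$ depends only on the counts of $X$ in a fixed finite partition of $\Omega$. Then $d_\cF(P_X^a,\mathrm{Law}(\cM(X)))\ge\alpha C/32$ for some $X$.
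\end{proposition}

Table~\ref{tab} compares the guarantees for $d\ge2$. For $d=1$, our rate $N^{-1}\log^4N$ improves on the rate $N^{-1/2}$ of \cite{WAR}. If $d=1$ and $\kappa$ is Lipschitz, however, the private measure of \cite{BSV} gives a smaller power of the logarithm.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Connection function & \cite{WAR} & PMM \cite{HVZ} & Theorem~\ref{thm:main}\\
\midrule
fixed and Lipschitz & $N^{-1/(d+1)}$ & $N^{-1/d}$ & $N^{-1/d}$\\
$\exp(-\|x-y\|_2/r_0)$, $r_0<1$ & $r_0^{-1}N^{-1/(d+1)}$ & $r_0^{-1}N^{-1/d}$ & $N^{-1/d}$\\
Gilbert kernel & no convergence & no convergence & $N^{-1/d}$\\
\bottomrule
\end{tabular}
\caption{Orders of the worst-case guarantees for $d\ge2$, $a=b$, and fixed $C$ and $\alpha\in(0,1)$. The column for \cite{WAR} uses the partition size chosen there. The last column is optimal in every row.}\label{tab}
\end{table}

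\section{Conclusion and future works}\label{sec:con}

For $d\ge2$ we have determined the minimax rate of private graph generation in the FGW distance. Jumps of the connection function across algebraic surfaces do not change this rate.

Several questions remain. Our mechanism optimises over all frames and all matchings, and its constants are large; we do not know whether the rate can be attained in polynomial time for the Gilbert kernel. For $d=1$, a factor $\log^4N$ separates our bounds. For $\alpha=1$, our lower bound covers only large Gilbert graphs. Finally, as in \cite{WAR}, the function $\kappa$ is public, and it would be interesting to treat it as confidential too.

\begin{thebibliography}{99}\small
\bibitem{AD} H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{Asoodeh} S. Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407, 2026.
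\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BSV} M. Boedihardjo, T. Strohmer and R. Vershynin. Private measures, random walks, and synthetic data. \emph{Probab. Theory Related Fields} 189, 2024.
\bibitem{BCS} C. Borgs, J. Chayes and A. Smith. Private graphon estimation for sparse graphs. arXiv:1506.06162, 2015.
\bibitem{BCSZ} C. Borgs, J. Chayes, A. Smith and I. Zadik. Revealing network structure, confidentially: improved rates for node-private graphon estimation. arXiv:1810.02183, 2018.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
\bibitem{Chen} H. Chen, J. Ding, T. d'Orsi, Y. Hua, C.-H. Liu and D. Steurer. Private graphon estimation via sum-of-squares. arXiv:2403.12213, 2024.
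\bibitem{DHZ} R. Ding, Y. He and Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026.
\bibitem{Dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{FPS} J. Fox, J. Pach and A. Suk. Erd\H os-Hajnal conjecture for graphs with bounded VC-dimension. arXiv:1710.03745, 2017.
\bibitem{Gilbert} E. N. Gilbert. Random plane networks. \emph{J. SIAM} 9, 1961.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{He} Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.
\bibitem{HVZ} Y. He, R. Vershynin and Y. Zhu. Algorithmically effective differentially private synthetic data. \emph{COLT}, 2023.
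\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{LBL} S. Liu, X. Bi and T. Li. GRAND: graph release with assured node differential privacy. arXiv:2507.00402, 2025.
\bibitem{LS} L. Lov\'asz and B. Szegedy. Regularity partitions and the topology of graphons. arXiv:1002.4377, 2010.
\bibitem{Mat} J. Matou\v sek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{Sht} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 1987.
\bibitem{TY} J. Tidor and H.-H. H. Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Tur\'an, and Zarankiewicz results. arXiv:2407.20221, 2024.
\bibitem{Vayer} T. Vayer, L. Chapel, R. Flamary, R. Tavenard and N. Courty. Fused Gromov-Wasserstein distance for structured objects. \emph{Algorithms} 13, 2020.
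\bibitem{WAR} L. C. Wirth, G. Aminian and G. Reinert. Private synthetic graph generation and fused Gromov-Wasserstein distance. arXiv:2502.11778, 2025.
\bibitem{ZAYA} R. Zare Moayedi, A. R. Asadi, M. H. Yassaee and G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.
\end{thebibliography}

\appendix

\section{More related works}

\textbf{Private graphs and data.} Node-private graphon estimation \cite{BCS,BCSZ,Chen} and network release \cite{LBL} take an observed graph as input and prove accuracy under a statistical model. Here the connection function is known and the records are arbitrary. Rates faster than $N^{-1/d}$ are available for smooth queries \cite{DHZ}, whereas our concern is functions that are not continuous.

\textbf{Origins of the tools.} Noisy counts on nested partitions come from \cite{HVZ}. The normalised maximum of a family of distributions is Shtarkov's construction from universal coding \cite{Sht}; it serves as a reference distribution for locally private sampling in \cite{Asoodeh}. Envelopes of private densities underlie the extension lemma of \cite{BCSZ}. Grouping vertices with similar neighbourhoods is the basis of regularity lemmas for graphs of bounded VC dimension \cite{LS,FPS}; see \cite{TY} for semi-algebraic graphs. Those partitions depend on the data and are not private.

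The functions $g_t$ are the support vector instance of sample compression \cite{LW}, and Lemma~\ref{lem:net} uses Dudley's sampling argument \cite{Dudley}. The scores in Appendix~\ref{app:one} are of inverse sensitivity type \cite{AD}. Theorem~\ref{thm:lower}(i) is a group privacy argument, in the spirit of the lower bounds for private measures \cite{BSV,ZAYA}.

\section{Proofs and details of Section~\ref{sec:prem}}\label{app:data}

\subsection{Standard tools}\label{app:tools}

Besides Sauer's lemma and Tarski-Seidenberg quantifier elimination, we use four published facts.

\begin{description}
\item[(F1) Sign conditions] \cite[Chapter 7]{BPR}. For $M$ real polynomials of degree at most $g$ in $k$ variables, the realisations of all sign vectors have at most $(cgM)^k$ connected components in total, where $c$ is an absolute constant.

\item[(F2) Cylindrical projection] \cite[Chapters 5 and 11]{BPR}. Given $M\ge2$ polynomials of degree at most $g$ on $\R^k\times\R^d$, there are at most $M^{c}$ polynomials of degree at most $c$ on $\R^k$, where $c=c(d,g)$, with the following property. If their signs are constant on a connected semi-algebraic set $S$, then $S\times\R^d$ splits into cells that each project onto $S$ and on which the given polynomials have constant signs. This is the projection step of cylindrical decomposition, applied $d$ times.

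\item[(F3) Packing] \cite{Haussler}, \cite[Lemma 5.14]{Mat}. Let $d\ge2$. Suppose that a family of subsets of a finite set $U$ has at most $ck^d$ traces on any $k\ge1$ elements. For $0<\gamma\le1$, a subfamily whose pairwise symmetric differences exceed $\gamma|U|$ has at most $c'\gamma^{-d}$ members, where $c'=c'(c,d)$.

\item[(F4) Relative deviations] \cite[Theorem 5.1]{BBL}. Let $\mu$ be a probability measure, and let $\mathcal A$ be a class of sets with at most $S$ traces on any $2k$ points. With probability at least $1/2$, the empirical measure $\mu_k$ of $k$ independent draws satisfies $\mu(A)\le2\mu_k(A)+4\log(8S)/k$ for all $A\in\mathcal A$.
\end{description}

To obtain \eqref{eq:finite}, note that the sets in the definition of $\lambda$ are symmetric differences of two halfspaces in coefficient space. Apply (F4) to $\Lambda$ with $k=\lceil N^2\rceil$. Then add to each sampled polynomial its version with the arguments exchanged, which costs a further factor $2$.

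\begin{lemma}\label{lem:count}
Let $c_F(x)$ be a function of the signs of $M\ge2$ polynomials of degree at most $K$ in $(F,x)\in\R^k\times\R^d$. Let each of $\xi_1,\dots,\xi_h$ be a fixed point or a $d$-tuple of coordinates of $F$. As $F$ varies, $(c_F(\Omega),c_F(\xi_1),\dots,c_F(\xi_h))$ takes at most $(M+h)^{Kk}$ values.
\end{lemma}

\begin{proof}
Add the $2d$ linear polynomials that define $\Omega$, and apply (F2). To the resulting polynomials in $F$, add the $Mh$ polynomials obtained by substituting $x=\xi_i$. The tuple is constant on each connected component of each sign condition of this family. Now apply (F1).
\end{proof}

\subsection{Properties of frames}

In this subsection and the next, $d\ge2$.

\begin{lemma}\label{lem:compress}
For every frame and every $h\in\cH$, some $g_t$ agrees with $h$ on $z_1,\dots,z_r$.
\end{lemma}

\begin{proof}
Impose $f(z_i)\ge1$ where $h(z_i)=1$, and $f(z_i)\le0$ elsewhere. A positive multiple of the polynomial defining $h$ satisfies these $r$ constraints. Let $f^*$ be the solution of least norm. By the optimality conditions, $f^*$ is a nonnegative combination of inward normals of active constraints. By Carath\'eodory's theorem for cones, at most $D$ of them suffice. Then $f^*$ is also the least-norm solution of any subsystem containing these constraints. Padding the list to length $D$, with repetitions allowed, gives $f^*=f_t$ for some $t$.
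\end{proof}

\begin{lemma}\label{lem:part}
For every type, $|B|\le K\delta^{-d}$, and partitions $\cP_j$ as in Section~\ref{ssec:alg} exist.
\end{lemma}

\begin{proof}
Take a frame $F$ of this type. Each of $\rho_0/d,\rho_1,\rho_2,\rho_3$, evaluated at $(c_F(x),c_F(y))$, is the average of $|h(x)-h(y)|$ over a finite multiset of functions $h\in\cH$. These functions are the position bits for $\rho_0$, the $\sigma_l(\cdot,z_i)$ for $\rho_1$, and some of the $g_t$ for $\rho_2$ and $\rho_3$. Hence $\rho/(d+3)$ is also such an average.

By (F1), any $k$ functions in $\cH$ take at most $Kk^d$ joint values on $\Omega$. By (F3), sets that are $\gamma$-separated for $\rho_1$ or for $\rho$ therefore have at most $K\gamma^{-d}$ elements. This bounds $|B|$.

For $j_0\le j\le J$, choose a maximal $2^{-j}$-separated set $Q_j$ for $\rho$. Map each code to a nearest point of $Q_J$, and each point of $Q_j$ to a nearest point of $Q_{j-1}$. Let $\cP_j$ group the codes by their image in $Q_j$. A code is within $\sum_{i\ge j}2^{-i}=2\cdot2^{-j}$ of this image, which gives the diameter bound.
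\end{proof}

\begin{lemma}\label{lem:fit}
For every $X$ there is a frame $F$ with $o(F,X)=0$.
\end{lemma}

\begin{proof}
Let $\mu$ be the empirical measure of $X$. The class $\cH$ has VC dimension at most $D$. So the sets $\{h\ne h'\}$ with $h,h'\in\cH$ have at most $(2r+1)^{2D}$ traces on $2r$ points. Choose $z_1,\dots,z_r$ by (F4) for this class. The additive term is at most $K\log N/r\le\eta$. Take $h=\sigma_l(x,\cdot)$ and $h'=\hs_l(u,c_F(\cdot))$, and average over $l$. This gives \eqref{eq:fit1} with $I=[n]$.

The maps $c_F$ and $\hs$ depend only on the $z_i$, so they are now fixed. For each $l$ we have $\hs_l(c_F(x),c_F(y))=\1\{f_{t(l,x)}(y)>0\}$, where $t(l,x)$ is the index in the definition of $\hs$. Evaluation at $y$ is a linear functional of the vector $f_{t(l,x)}\in\R^D$. As $y$ varies, these functions of $x$ thus form a class of VC dimension at most $D$. Hence the sets
\[
\{x:\hs_l(c_F(x),u)\ne\hs_l(c_F(x),v)\},\qquad l\le s,\quad u,v\in Q,
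\]
have at most $s(2r+1)^{2D}$ traces on $2r$ points. Choose $w_1,\dots,w_r$ by (F4) for this class. The additive term is again at most $\eta$, and averaging over $l$ gives \eqref{eq:fit2}.
\end{proof}

\begin{lemma}\label{lem:net}
For every $X$ there is a set $\mathcal N$ of frames, with $\log|\mathcal N|\le Kr\log N$, such that the following holds. For every frame $F$, some $F'\in\mathcal N$ has the same type and satisfies $c_F(x_i)=c_{F'}(x_i)$ for all but at most $1/\epsilon$ indices $i$.
\end{lemma}

\begin{proof}
The statement $g_t(x)=1$ is given by one of $2^D$ fixed first-order formulas over the reals, applied to $x$ and $D$ frame points. By quantifier elimination, it depends on the signs of at most $K$ polynomials of degree at most $K$. Thus $c_F(x)$ is a function of the signs of at most $N^K$ such polynomials in $(F,x)\in\R^{2dr}\times\R^d$. By Lemma~\ref{lem:count}, the type and the codes of $h$ fixed points jointly take at most $(N+h)^{Kr}$ values.

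Let $\mathcal N$ be a maximal set of frames in which any two of the same type give different codes to more than $1/\epsilon=n/N$ records. It is finite, and maximality gives the covering property. Put $P=|\mathcal N|$; we may assume $P\ge3$.

Draw $h=\lceil2N\log P\rceil$ records independently and uniformly. Two given members of $\mathcal N$ of the same type agree on all of them with probability at most $e^{-h/N}\le P^{-2}$. So some choice of $h$ records separates all such pairs, and $P\le(N+h)^{Kr}$. This gives $\log P\le Kr(\log N+\log\log P)$. Since $\log\log P\le\log(2Kr)+(\log P)/(2Kr)$ and $r\le N$, the bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:data} for $d\ge2$}

\textit{Step 1: Privacy.}
For fixed $X$, the type, the counts and the number of outliers take finitely many values as $F$ varies. Hence the maximum defining $W_X$ is attained, and $\sum_mW_X(m)<\infty$.

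Fix $F$ and change one record. A subset of a fitting set fits, so $o(F,X)$ changes by at most $1$. Each $n_j(F,X)$ changes by at most $2$ in $\ell_1$ norm. Therefore $e^{-\epsilon o(F,X)/8}\ell_{F,X}(m)$ changes by a factor of at most $\exp(\epsilon/8+2\sum_j\epsilon_j)\le e^{\epsilon/4}$.

The set of frames does not depend on $X$, so the same bound holds for $W_X(m)$ and for $\sum_mW_X(m)$. The message is thus $\epsilon/2$-DP. The list depends only on $m$. The selection is an exponential mechanism with sensitivity $3/n$, so it is $\epsilon/2$-DP. By composition, Algorithm~\ref{alg:frame} is $\epsilon$-DP.

\medskip\noindent
\textit{Step 2: With probability at least $1-1/N$, some $(F,X)$ is a witness for $m$.}
By Lemma~\ref{lem:fit}, $\sum_mW_X(m)\ge1$. Suppose that no $(F,X)$ is a witness for $m$. Then every frame of the type of $m$ satisfies $-\epsilon o(F,X)/8<\Gamma_{F,X}(m)-H$, so
\begin{equation}\label{eq:bad}
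W_X(m)\le e^{-H}\max_F\ell_{F,X}(m)e^{\Gamma_{F,X}(m)}\le2e^{-H}\sum_{F\in\mathcal N}\ell_{F,X}(m)e^{\Gamma_{F,X}(m)}.
\end{equation}
For the second inequality, replace $F$ by its representative from Lemma~\ref{lem:net}. This moves each $n_j$ by at most $2/\epsilon$ in $\ell_1$ norm. So it changes $\log\ell$ by at most $1/8$ and $\Gamma$ by at most $1/32$.

If $Z$ has mass function $\tanh(\epsilon_j/2)e^{-\epsilon_j|k|}$ on $\mathbb Z$, then $\E e^{\epsilon_j|Z|/2}=\tanh(\epsilon_j/2)/\tanh(\epsilon_j/4)\le2$. Hence, for every $F$,
\[
\sum_m\ell_{F,X}(m)e^{\Gamma_{F,X}(m)}\le1+\sum_{j>j_0}(2/e)^{|\cP_j|}\le J+1.
\]
Summing \eqref{eq:bad} bounds the failure probability by $2(J+1)\exp(Kr\log N-r\log^2N)\le1/N$.

\medskip\noindent
\textit{Step 3: Matching the codes of two witnesses.}
Put $\tau=H/N$. Since $d\ge2$, we have $1/N\le\eta^2$, and so $\tau\le2\eta\log^4N$. Also $\frac12\log^{-6}N\le\delta\le\log^{-6}N$ and $J\le K\log N$. Consequently
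\begin{equation}\label{eq:par}
J^2\delta\tau\le K\eta,\qquad\tau^2\le K\eta,\qquad\tau\delta^{-d}\le K,\qquad \delta^{-d}N^{-1}\log N\le K\eta.
\end{equation}

Let $(F,X)$ and $(F',Y)$ be witnesses for the same message, with the same signature. They have the same type, so they share $Q$, $\hs$, $B$, $\rho$ and the partitions. Put $d_j=\|n_j(F,X)-n_j(F',Y)\|_1$. The witness condition and the equality of signatures give
\[
d_j\le4(|\cP_j|+H)/\epsilon_j\quad(j>j_0),\qquad d_{j_0}\le|\cP_{j_0}|/\epsilon.
\]
Match as many codes of $X$ and $Y$ as possible within the cells of $\cP_J$. Continue within the cells of $\cP_{J-1}$, and so on down to $\cP_{j_0}$. Match the rest arbitrarily. After level $j$, exactly $d_j/2$ records of $X$ are unmatched.

Relabel $Y$ so that $u_i=c_F(x_i)$ is matched with $v_i=c_{F'}(y_i)$. Then
\begin{align*}
R:=\frac1n\sum_i\rho(u_i,v_i)&\le4\cdot2^{-J}+\sum_{j>j_0}\frac{4\cdot2^{-j}d_j}{n}+\frac{(d+3)d_{j_0}}{2n}\\
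&\le4\eta+\frac KN\sum_{j_0<j\le J}(J-j+1)^2\big(2^{j(d-1)}+2^{-j}H\big)+\frac{K\delta^{-d}}N\\
&\le4\eta+\frac{K2^{J(d-1)}}N+KJ^2\delta\tau+\frac{K\delta^{-d}}N\le K\eta.
\end{align*}
The last line uses $d\ge2$, $2^J\le2/\eta$, $N=\eta^{-d}$ and \eqref{eq:par}.

\medskip\noindent
\textit{Step 4: From codes to data.}
We show that the two witnesses satisfy $\Delta(X,Y)\le K\eta$. The position bits give $|x_i-y_i|\le\rho_0(u_i,v_i)+1/r$. So the attribute term of $\Delta$ is at most $R+\eta$.

Put $e_{ik}=\|\sigma(x_i,x_k)-\sigma(y_i,y_k)\|$. The list of polynomials is invariant under exchanging arguments, so $e_{ik}=e_{ki}$. Let $I$ be the intersection of a largest fitting set for $(F,X)$ with one for $(F',Y)$. Then $I$ fits both, and $\beta:=1-|I|/n\le16\tau$.

For $i,k\in I$, write
\[
e_{ik}\le\|\sigma(x_i,x_k)-\hs(v_i,u_k)\|+\|\hs(v_i,u_k)-\hs(v_i,v_k)\|+\|\hs(v_i,v_k)-\sigma(y_i,y_k)\|.
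\]
Sum the first term over $k$ using \eqref{eq:fit1} for $(F,X)$. Sum the second over $i$ using \eqref{eq:fit2} for $(F',Y)$. Sum the third over $k$ using \eqref{eq:fit1} for $(F',Y)$. This gives
\[
\frac1{n^2}\sum_{i,k\in I}e_{ik}\le\frac2n\sum_i\rho_1(u_i,v_i)+\frac2n\sum_k\rho_2(u_k,v_k)+3\eta\le2R+3\eta.
\]

For $i\notin I$, choose $\bar u\in B$ with $\rho_1(v_i,\bar u)\le\delta$, and write
\[
e_{ik}\le\|\sigma(x_i,x_k)-\hs(\bar u,u_k)\|+\|\hs(\bar u,u_k)-\hs(\bar u,v_k)\|+\|\hs(\bar u,v_k)-\sigma(y_i,y_k)\|.
\]
The middle term is at most $|B|\rho_3(u_k,v_k)$. Since \eqref{eq:fit1} holds for every $x\in\Omega$, it applies to both outer terms. Therefore
\[
\frac1n\sum_{k\in I}e_{ik}\le\big(2\rho_1(u_i,v_i)+2\delta+\eta\big)+|B|R+(2\delta+\eta).
\]
Pairs with $i\in I$ and $k\notin I$ contribute the same total, by symmetry. Pairs with both indices outside $I$ form a fraction $\beta^2$ of all pairs. Altogether,
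\[
\Delta(X,Y)\le7R+4\eta+2\beta\big(4\delta+2\eta+|B|R\big)+\beta^2\le K\eta,
\]
by Step 3, Lemma~\ref{lem:part} and \eqref{eq:par}.

\medskip\noindent
\textit{Step 5: Selection.}
On the event of Step 2, the list contains the data set of a witness with the same signature as $(F,X)$. By Step 4, that data set is within $K\eta$ of $X$. There are at most $(N+1)^{|\cP_{j_0}|}$ signatures, so $\log|\mathcal L(m)|\le K\delta^{-d}\log N$. The guarantee of the exponential mechanism and the bound $\Delta\le2$ give
\[
\E\,\Delta(X,Y)\le K\eta+K\delta^{-d}N^{-1}\log N+2/N\le K\eta.
\]
This proves Theorem~\ref{thm:data} for $d\ge2$.\qed

\subsection{Proof of Theorem~\ref{thm:data} for $d=1$}\label{app:one}

Here we release, in rounds, the combinatorial description of a small weighted point set that approximates $X$. Each round halves the number of records that are not yet accounted for. For a multiset $A\subset[0,1]$, let $\Psi_A(u)$ be the number of its points that are at most $u$.

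\medskip\noindent
\textit{Step 1: Counting functions control $\Delta$.}
Let $X,Y\in\Omega^n$ and $\gamma=\|\Psi_X-\Psi_Y\|_\infty$. Match the records in sorted order. Then $\sum_i|x_i-y_i|=\int_0^1|\Psi_X-\Psi_Y|\le\gamma$. Moreover, any open or closed half-line contains exactly one of $x_i,y_i$ for at most $\gamma$ indices $i$.

Positivity of a univariate polynomial of degree at most $q$ is determined by membership in at most $2q$ half-lines. Passing from $(x_i,x_k)$ to $(x_i,y_k)$ and then to $(y_i,y_k)$ therefore changes each $\sigma_l$ on at most $4q\gamma n$ pairs. Hence
\begin{equation}\label{eq:kol}
\Delta(X,Y)\le(1+4q)\|\Psi_X-\Psi_Y\|_\infty/n.
\end{equation}

\medskip\noindent
\textit{Step 2: Sketches and transcripts.}
Let $\omega=\lceil K_0\epsilon^{-1}\log^3N\rceil$, where $K_0=K_0(q)$ is fixed in Step 3. In this subsection, put
\[
J=\lfloor\log_2(n/\omega)\rfloor\le\log_2N,\qquad h_j=2^{-j}n,\qquad k_j=2h_{j-1}/\omega\in[4,2N]\quad(1\le j\le J).
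\]
A \emph{sketch} $S=(S_1,\dots,S_j)$ is a sequence of layers. Layer $S_i$ is a list of at most $k_i$ points of $\Omega$, each with weight $\omega$ or $-\omega$. Let $\Psi_S(u)$ be the total weight at points that are at most $u$. Put $c_i(x)=(\sigma(x,z),\operatorname{sign}(x-z))_{z\in S_i}$.

The \emph{transcript} of $S$ records, for each layer $S_i$:
\begin{itemize}
\item its length, its weights, and its points rounded down to multiples of $1/N$;
\item the set $c_i(\Omega)$;
\item the values $c_{i'}(z)$ for all $z\in S_i$ and $i'\le i$.
\end{itemize}
The transcript determines the order of the points of $S$, including ties. It also determines $\sigma$ on all pairs of these points, because $\sigma(z,z')$ determines $\sigma(z',z)$.

By (F1), $|c_i(\Omega)|\le N^K$. By Lemma~\ref{lem:count}, there are at most $N^{Kk_j}$ possibilities for $c_j(\Omega)$. A transcript of length $j-1$ already specifies the sets $c_i(\Omega)$ for $i<j$, and the values at the new points lie in these sets. So it has at most $N^{Kjk_j}$ extensions to a transcript of length $j$.

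For a transcript $T$ of length $j$, let
\[
\cC(T)=\{Y\in\Omega^n:\|\Psi_Y-\Psi_S\|_\infty\le j\omega\text{ for some sketch $S$ with transcript }T\}.
\]

\medskip\noindent
\textit{Step 3: The mechanism.}
Start with the empty transcript $T_0$. For $j=1,\dots,J$, choose an extension $T_j$ of $T_{j-1}$ by the exponential mechanism with privacy $\epsilon/J$ and score $d_H(X,\cC(T_j))$. The score is defined to be $n$ if $\cC(T_j)$ is empty. Output a fixed element of $\cC(T_J)$, or a fixed data set if there is none. The scores have sensitivity $1$, so the mechanism is $\epsilon$-DP.

We claim that, with probability at least $1-J/N^2$, we have $d_H(X,\cC(T_j))\le h_j$ for all $j\ge1$. For a multiset $A$, let $A^\circ$ consist of every $\omega$-th point in sorted order. Then $|A^\circ|\le|A|/\omega$ and $0\le\Psi_A-\omega\Psi_{A^\circ}<\omega$. In round $1$, the layer $X^\circ$ with positive weights gives an extension of score $0$.

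In round $j>1$, suppose that $Y\in\cC(T_{j-1})$, with sketch $S$, satisfies $d_H(X,Y)\le h_{j-1}$. Write $\Psi_X=\Psi_Y+\Psi_{A_+}-\Psi_{A_-}$ with $|A_\pm|\le h_{j-1}$. Append to $S$ the layer consisting of $A_+^\circ$ with weights $\omega$ and $A_-^\circ$ with weights $-\omega$. This layer has at most $k_j$ points, and the new sketch approximates $\Psi_X$ within $j\omega$. So again some extension has score $0$.

In either case, with probability at least $1-N^{-2}$, the chosen score is at most
\[
\frac{2J}\epsilon\big(Kjk_j\log N+2\log N\big)\le\frac{Kh_j\log^3N}{\epsilon\omega}\le h_j,
\]
provided $K_0$ is large enough. The claim follows by induction.

\medskip\noindent
\textit{Step 4: The diameter of $\cC(T_J)$.}
Let $Y\in\cC(T_J)$ with sketch $S$. For large $N$ we have $J\omega<n$, so $S$ contains a point. Replace $\Psi_S$ by its running maximum, clip the result to $[0,n]$, and set it equal to $n$ from the largest point of $S$ onwards. The result is $\Psi_Z$ for a data set $Z\in\Omega^n$ supported on the points of $S$.

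The first two operations keep the distance to $\Psi_Y$ at most $J\omega$, because $\Psi_Y$ is nondecreasing with values in $[0,n]$. From the largest point of $S$ onwards, $\Psi_S=\Psi_S(1)\ge n-J\omega$, so $\Psi_Y\ge n-2J\omega$ there. Hence $\|\Psi_Z-\Psi_Y\|_\infty\le2J\omega$.

The multiplicities of $Z$ are determined by the transcript. So if $Z'$ arises in the same way from $Y'\in\cC(T_J)$, then $Z$ and $Z'$ can be matched with identical values of $\sigma$ and with positions within $1/N$. By \eqref{eq:kol}, $\Delta(Y,Y')\le KJ\omega/n+1/N$. Since $h_J<2\omega$, the output satisfies
\[
\E\,\Delta(X,Y)\le\frac{6\omega}n+\frac{KJ\omega}n+\frac1N+\frac{2J}{N^2}\le\frac{K\log^4N}N.
\]
This completes the proof of Theorem~\ref{thm:data}.\qed

\section{Proofs and details of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $Y$ and on the sizes. Put $M_-=M\wedge M'=Z_0$ and $M_+=M\vee M'$. If $M_-\ge1$, take a transport plan that puts mass $1/M_+$ on each pair $(j,j)$ with $j\le M_-$, and couples the remaining mass arbitrarily.

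A matched vertex has expected attribute cost $\frac1n\sum_i|x_i-y_{\phi(i)}|$. For distinct $j,k\le M_-$, the pair $(I_j,I_k)$ is uniform on $[n]^2$. Given this pair, the two edge indicators differ with probability $|\kappa(x_{I_j},x_{I_k})-\kappa(y_{\phi(I_j)},y_{\phi(I_k)})|$. For $j=k$, both adjacency entries vanish.

View the FGW cost as an integral against $\pi\otimes\pi$. By \eqref{eq:hyp}, the product of the matched part with itself has expected cost at most
\[
\big(1-\alpha+\alpha C(2L+V)\big)\Delta_\Lambda(X,Y).
\]
The rest costs at most $C_\alpha(1-M_-^2/M_+^2)\le2C_\alpha(M_+-M_-)/M_+$. This bound also covers the case $M_-=0<M_+$. If $M_+=0$, the distance is zero.

Given $M_+$, the difference $M_+-M_-$ is binomial with $M_+$ trials and success probability $|a-b|/(a\vee b)$. Taking expectations and applying Theorem~\ref{thm:data} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

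\textit{Step 1: A consequence of privacy.}
Let $U=(U_1,\dots,U_{\lceil N\rceil})$ consist of independent uniform points of $[0,w]^d$. Let $X(U)$ be a data set in which each $U_i$ affects at most $2/\epsilon$ records. Let $\Phi_G(v)\in\R^d$ be a feature of the vertex $v$ of a graph $G$, defined without reference to $U$. For $0<h\le1$, let $f_U(G)$ be the average over the vertices $v$ of
\[
\big(h-\min_i|\Phi_G(v)-U_i|\big)_+,
\]
with $f_U=0$ on the graph with no vertices.

Let $\cM$ be $\epsilon$-DP. Replacing $U_i$ in the input by an independent copy changes output probabilities by a factor of at most $e^2$, and makes the output independent of $U_i$. So the expected fraction of vertices with $|\Phi_G(v)-U_i|<h$ is at most $e^2(2h/w)^d$. Summing over the at most $2N$ indices gives
\begin{equation}\label{eq:priv}
\E f_U(\cM(X(U)))\le15Nh(2h/w)^d=\frac{wh}4\qquad\text{for }h=\frac w2\Big(\frac w{60N}\Big)^{1/d}.
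\end{equation}
We use this value of $h$ below. Note that splitting at most $n$ records as evenly as possible into $\lceil N\rceil$ groups gives groups of size at most $\lceil1/\epsilon\rceil\le2/\epsilon$.

\medskip\noindent
\textit{Step 2: Part (i).}
Take $w=1$, split all the records into groups in this way, and place group $i$ at $U_i$. Let $\Phi_G(v)$ be the attribute of $v$. Then $(1-\alpha)f_U\in\cF$. Under $P^a_{X(U)}$, the mean of $f_U$ is $(1-e^{-a})h\ge0.63h$. By \eqref{eq:priv}, some $U$ gives $d_\cF\ge0.38(1-\alpha)h$, which proves (i).

\medskip\noindent
\textit{Step 3: The data for part (ii).}
Let $w=(1+3d(d+1)/2)^{-1}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Take $\gamma>0$ sufficiently small in terms of $n$, $d$ and $r_0$. For $k\le d$, \emph{ruler $k$} consists of the $n_k=\lfloor3kwn\rfloor$ records $(r_0+\gamma i/n_k)\mathbf e_k$, $i\in[n_k]$. The remaining records, whose number lies between $wn$ and $wn+d$, form the \emph{cloud}. Split the cloud into groups as in Step 1, allowing empty groups, and place group $i$ at $\gamma U_i$.

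The cloud and each ruler are cliques, and different rulers are not adjacent. For $u\in[0,1]$ and $\xi\in[0,w]^d$,
\[
\|(r_0+\gamma u)\mathbf e_k-\gamma\xi\|_2^2=r_0^2+2r_0\gamma(u-\xi^{(k)})+O(\gamma^2).
\]
So a cloud record $\gamma\xi$ is adjacent to $3kwn\,\xi^{(k)}+O(1)$ records of ruler $k$. Hence the fraction of records adjacent to a cloud record is within $K/n$ of the interval $D_0=[w,2w]$. For a record of ruler $k$, it is within $K/n$ of $D_k=[3kw,(3k+1)w]$. These intervals are at least $w$ apart.

\medskip\noindent
\textit{Step 4: Recovering locations from adjacency.}
Let $\chi_k:\R\to[0,1]$ be $(3/w)$-Lipschitz, equal to $1$ within distance $w/3$ of $D_k$, and equal to $0$ at distance at least $2w/3$ from $D_k$. For a graph with $M$ vertices, define
\[
\deg v=\frac1M\sum_{v'}A_{vv'},\qquad\Phi_G(v)^{(k)}=\frac1{3kwM}\sum_{v'}A_{vv'}\,\chi_k(\deg v').
\]
Suppose that a coupling $\pi$ of two graphs has edge cost $S=\sum|A_{ik}-A'_{jl}|\pi_{ij}\pi_{kl}$. Then $\sum\pi_{ij}|\deg i-\deg j|\le S$, and hence $\sum\pi_{ij}|\Phi_G(i)-\Phi_{G'}(j)|\le KS$. Thus $\alpha Cf_U/K\in\cF$.

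Now fix $U$ and let $G\sim P^a_{X(U)}$. We have $M\ge a/2$ except with probability at most $4/a$. Condition on such an $M$. By Hoeffding's inequality and a union bound, every degree lies within $w/3$ of its interval, except with probability at most $2Me^{-M/K}$.

On this event, $3kw\,\Phi_G(v)^{(k)}$ equals the fraction of vertices that belong to ruler $k$ and are adjacent to $v$. For a cloud vertex at $\gamma U_i$, that fraction is a binomial variable divided by $M$. By Step 3, its mean absolute deviation from $3kwU_i^{(k)}$ is at most $K(M^{-1/2}+n^{-1})$. Each vertex lies in the cloud with probability at least $w$. Therefore
\[
\E f_U(G)\ge wh-K(a^{-1/2}+n^{-1}).
\]
Since $n\ge N$, $h\asymp N^{-1/d}$ and $d\ge2$, the right side is at least $wh/2$ once $N$ and $aN^{-2/d}$ exceed a constant depending on $d$. By \eqref{eq:priv}, some $U$ gives $d_\cF\ge\alpha Cwh/(4K)$, which proves (ii).\qed

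\subsection{Proof of Proposition~\ref{prop:hist}}

The partition is finite, so there are $r_0\le u<u'\le1$ such that $u\mathbf e_1$ and $u'\mathbf e_1$ lie in the same cell. Let $X$ have half of its records at $(u-r_0)\mathbf e_1$ and half at $u\mathbf e_1$. Let $X'$ be the same, with the second half moved to $u'\mathbf e_1$. Then $\cM(X)$ and $\cM(X')$ have the same law.

A graph with law $P_X^a$ is complete. Under $P_{X'}^a$, two given distinct vertices are adjacent with probability $1/2$. The function $\alpha CM^{-2}\sum_{i,k}A_{ik}$, set to $0$ when $M=0$, belongs to $\cF$. Hence
\[
d_\cF(P_X^a,P_{X'}^a)\ge\frac{\alpha C}2\,\E\Big[\Big(1-\frac1M\Big)\1\{M\ge2\}\Big]\ge\frac{\alpha C}4\Big(1-\frac2e\Big)\ge\frac{\alpha C}{16}.
\]
By the triangle inequality, the error is at least $\alpha C/32$ on $X$ or on $X'$.\qed

\end{document}
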